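\documentclass[11pt]{article}

\title{\Large\bf A short proof of the regret bound for exponential weights in metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}
\usepackage{titlesec}
\titleformat{\section}{\large\bf}{\thesection}{1em}{}
\titleformat{\subsection}{\normalfont\bf}{\thesubsection}{1em}{}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\maketitle
\begin{abstract}
This paper gives a short proof of Paris's logarithmic regret bound for exponential weights in metric spaces with the measure contraction property. The proof follows the mass of one fixed set from round to round. It needs no relative entropy, variational principle or auxiliary lemma, and it improves the constants. We also show that the original statement omits an exponent, which makes it false when the curvature parameter is negative and the dimension parameter exceeds two. We obtain the bound as stated in all other cases, and with the best possible exponent in that one.
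\end{abstract}

%------------------
\section{Introduction}
Exponential weights are a basic tool of online learning \citep{Vov90,LitWar94,CesLug06}. On a convex body of $\R^p$, and against $\beta$-expconcave losses, their regret after $n$ rounds is of order at most $(p\ln n)/\beta$ \citep[Theorem 7]{HAK07}. After treating expert advice in spaces of non-positive curvature \citep{Par20}, \citet[Theorem 3.2]{Par21} carried this guarantee over to geodesic spaces. There, averages become barycenters, and the measure contraction property \textsc{mcp}$(\kappa,p)$ takes the place of the scaling of Lebesgue measure. In this paper, we give a shorter proof of that theorem.

The only earlier proof we know in this generality is the original one. It rests on three lemmas: a telescoping inequality for log-partition functions, a relative entropy bound derived from the Gibbs variational principle, and estimates for ratios of sines and hyperbolic sines, the latter through log-concavity. The entropy bound is then applied to a conditioned prior, and each sign of $\kappa$ is treated in turn.

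We consider instead the set of points that are nearly as good as the comparator in every round. Measure contraction bounds its initial mass from below. Each update multiplies this mass by at least a factor exponential in the regret of that round. Since the mass cannot exceed one, the theorem follows. Negative curvature requires only the inequality $\sinh u\ge u$. The one geometric result we quote, as does the original proof, is the Bonnet--Myers theorem. It serves only to check that the contraction inequality applies to a set of full measure when $\kappa>0$.

The ingredients have well-known origins. Contracting the decision set towards the comparator, with a ratio of order $1/n$, is the idea of \citet{BluKal99} for the portfolios of \citet{Cov91}. The closest argument to ours is that of \citet{HAK07}, who telescope the normalizing constants and then bound the last of them by an integral over the contracted set. In the Euclidean case, our proof is theirs with these two stages merged into a one-round inequality, in which the set is treated like a single good expert in the classical analysis \citep[Chapter 3]{CesLug06}. The use of barycenters and of the \textsc{mcp} in this problem is due to Paris. What we add is the direct argument in the metric setting, a better curvature term, and an example showing exactly how the original statement has to be corrected when $\kappa<0$ and $p>2$.

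Section \ref{sec:prelim} fixes the definitions, Section \ref{sec:results} states the results, and Section \ref{sec:proofs} proves them.

%------------------
\section{Preliminaries}
\label{sec:prelim}
\subsection{Online optimization}
In round $t\ge1$, a player picks a point $x_t$ of a set $M$, then observes a loss function $\ell_t:M\to\R$ and pays $\ell_t(x_t)$. The regret after $n$ rounds against a comparator $x\in M$ is
\[R_n(x):=\sum_{t=1}^n\big(\ell_t(x_t)-\ell_t(x)\big).\]
The usual regret is $R_n:=R_n(x_n^*)$, where $x_n^*$ is any minimizer of $\sum_{t=1}^n\ell_t$.

\subsection{Geodesic spaces, convexity and barycenters}
A path $\gamma:[0,1]\to M$ in a metric space $(M,d)$ is a geodesic if $d(\gamma(s),\gamma(t))=|t-s|\,d(\gamma(0),\gamma(1))$ for all $s,t$. The space is geodesic if any two points are joined by such a path. A function $f:M\to\R$ is geodesically convex (resp.\ concave) if $f\circ\gamma$ is convex (resp.\ concave) for each geodesic $\gamma$. For $\beta>0$, it is geodesically $\beta$-expconcave if $e^{-\beta f}$ is geodesically concave.

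We write $\mathcal P_2(M)$ for the Borel probability measures on $M$ with finite second moment. A barycenter of $\mu\in\mathcal P_2(M)$ is a minimizer of $x\mapsto\int_M d^2(x,y)\,\mu(\dd y)$.

\subsection{The measure contraction property}
Let $(M,d)$ be a complete and separable geodesic space, and let $m$ be a Borel probability measure giving positive mass to every open ball $B(x,r)$. Define $s_\kappa(r)$ as $\sin(r\sqrt\kappa)/\sqrt\kappa$ if $\kappa>0$, as $r$ if $\kappa=0$, and as $\sinh(r\sqrt{-\kappa})/\sqrt{-\kappa}$ if $\kappa<0$. Throughout, $0/0=1$. We use the property of \citet[Lemma 2.3]{Oht07} in the form adopted by \citet{Par21}.

\begin{defi}
Let $\kappa\in\R$ and $p>1$. Put $D:=\pi\sqrt{(p-1)/\kappa}$ if $\kappa>0$ and $D:=+\infty$ otherwise. The space $(M,d,m)$ satisfies \textsc{mcp}$(\kappa,p)$ if each $x\in M$ admits a measurable map $h_x:M\times[0,1]\to M$ such that $h_x(y,\cdot)$ is a geodesic from $x$ to $y$ for $m$-a.e.\ $y$, and
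\begin{equation}
\label{eq:mcp}
m\big(h_x(A,\e)\big)\ge\int_A\e\left(\frac{s_\kappa(\e d(x,y)/\sqrt{p-1})}{s_\kappa(d(x,y)/\sqrt{p-1})}\right)^{p-1}m(\dd y)
\end{equation}
for all $\e\in[0,1]$ and all measurable $A\subset B(x,D)$.
\end{defi}

\begin{rem}
\label{rem:bm}
\normalfont
Under \textsc{mcp}$(\kappa,p)$, the ball $B(x,D)$ has full measure. Only $\kappa>0$ needs comment. In that case the Bonnet--Myers theorem of \citet[Section 4]{Oht07} states that $\mathrm{diam}(M)\le D$ and that at most one point lies at distance $D$ from $x$. Such a point has no mass, for otherwise contracting it towards a nearby point would give uncountably many atoms by \eqref{eq:mcp}.
\end{rem}

%------------------
\section{Results}
\label{sec:results}
Let $(M,d,m)$ be as in the previous paragraph, with $m\in\mathcal P_2(M)$. Our assumptions are those of \citet{Par21}.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
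\item\label{A1}\textbf{Existence of barycenters}\\
Each measure in $\mathcal P_2(M)$ has a barycenter.
\item\label{A2}\textbf{Jensen's inequality}\\
If $x^*$ is a barycenter of $\mu\in\mathcal P_2(M)$, then $f(x^*)\le\int_Mf\,\dd\mu$ for each geodesically convex $f$ that is positive or $\mu$-integrable.
\item\label{A3}\textbf{Measure contraction property}\\
The space $(M,d,m)$ satisfies \textsc{mcp}$(\kappa,p)$ for some $\kappa\in\R$ and $p>1$.
\end{enumerate}

\subsection{The {\normalfont\textsc{ewb}} forecaster}
\begin{defi}[\citealp{Par21}]
The exponentially weighted barycentric (\textsc{ewb}) forecaster with parameter $\beta>0$ plays a barycenter $x_t$ of $m_t$, where
\[m_1:=m,\qquad \dd m_{t+1}:=\frac{e^{-\beta\ell_t}}{\int_Me^{-\beta\ell_t}\,\dd m_t}\,\dd m_t.\]
\end{defi}
As in the original, this definition presupposes that the losses are measurable, that the normalizing integrals are finite and that $m_t\in\mathcal P_2(M)$.

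\subsection{Regret bounds}
Curvature enters the bound through
\[\rho(x,y):=d(x,y)\sqrt{\frac{\max\{-\kappa,0\}}{p-1}},\qquad
v(x):=\int_M\left(\frac{\rho(x,y)}{\sinh\rho(x,y)}\right)^{p-1}m(\dd y).\]
Note that $0<v\le1$, and that $v=1$ when $\kappa\ge0$.

\begin{thm}
\label{thm:main}
Under \ref{A1}--\ref{A3}, let the losses be geodesically $\beta$-expconcave. Then, for all $n\ge2$ and all $x\in M$, the \textsc{ewb} forecaster with parameter $\beta$ satisfies
\[R_n(x)\le\frac1\beta\left(\ln4+\ln\frac1{v(x)}\right)+\frac{p\ln n}{\beta}.\]
\end{thm}

The bound of \citet{Par21} is written in terms of $\psi(r):=(r\coth r)e^{-r\coth r}$, with $\psi(0):=e^{-1}$, and of
\[c_{\kappa,p}(x):=\begin{cases}1&\text{if }\kappa\ge0,\\ \int_M\psi(\rho(x,y))\,m(\dd y)&\text{if }\kappa<0.\end{cases}\]
In this notation, Theorem \ref{thm:main} has the following weaker form.

\begin{cor}
\label{cor:paris}
In the setting of Theorem \ref{thm:main}, and with $\theta=\max\{1,p-1\}$,
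\begin{equation}
\label{eq:paris}
R_n\le\frac1\beta\left(2+\ln\frac1{c_{\kappa,p}(x_n^*)^{\theta}}\right)+\frac{p\ln n}{\beta}.
\end{equation}
If $\kappa<0$, one may replace $c_{\kappa,p}(x_n^*)^\theta$ by $\int_M\psi(\rho(x_n^*,y))^{p-1}\,m(\dd y)$.
\end{cor}

Theorem 3.2 of \citet{Par21} asserts \eqref{eq:paris} with $\theta=1$. Whenever $\kappa\ge0$ or $p\le2$, this is exactly what Corollary \ref{cor:paris} gives. In the last step of the original proof, however, the power $p-1$ in \eqref{eq:mcp} is applied to $\e$ but not to $\psi$. Restoring it yields the last sentence of the corollary, so Theorem \ref{thm:main} improves on the outcome of that proof for all $\kappa$ and $p$. We show next that the exponent cannot be dispensed with.

\subsection{Example: An interval with an exponential prior}
Fix $\kappa<0$, $p>2$ and $\beta>0$. For $n\ge2$, consider
\begin{equation}
\label{eq:ex}
M=[1,n],\quad d(x,y)=\frac{|x-y|}{\sqrt{-\kappa(p-1)}},\quad m(\dd y)\propto e^{-y}\,\dd y,\quad \ell_t(y)=-\frac{\ln y}{\beta}.
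\end{equation}

\begin{pro}
\label{pro:ex}
Example \eqref{eq:ex} satisfies the assumptions of Theorem \ref{thm:main}, and
\[\beta R_n\ge\ln\frac{n^n}{(n+1)!}=n-O(\ln n),\qquad \ln\frac1{c_{\kappa,p}(x_n^*)}\le1+\frac n{p-1}.\]
Consequently, for every $\theta<p-1$, inequality \eqref{eq:paris} fails for $n$ large enough.
\end{pro}

For instance, $p=3$ and $n=100$ give $\beta R_n>92$, whereas \eqref{eq:paris} with $\theta=1$ would give $\beta R_n<67$. The original statement therefore holds for precisely those pairs $(\kappa,p)$ with $\kappa\ge0$ or $p\le2$. For all other pairs, the exponent in Corollary \ref{cor:paris} is optimal.

%------------------
\section{Proofs}
\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:main}}
Put $f_t:=e^{-\beta\ell_t}$, $\e:=1/n$ and
\[S:=\{y\in M:\ f_t(y)\ge(1-\e)f_t(x)\ \text{ for all }t\le n\}.\]
The definition of $S$ in the numerator, and \ref{A2} applied to $-f_t$ in the denominator, give for $t\le n$
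\begin{equation}
\label{eq:step}
m_{t+1}(S)=\frac{\int_Sf_t\,\dd m_t}{\int_Mf_t\,\dd m_t}\ge(1-\e)\,\frac{f_t(x)}{f_t(x_t)}\,m_t(S).
\end{equation}

Each $f_t$ is positive and geodesically concave, so $\gamma(\e)\in S$ for every geodesic $\gamma$ starting at $x$. Hence $S\supset h_x(A,\e)$ for a set $A\subset B(x,D)$ of full measure (Remark \ref{rem:bm}). With $\rho=\rho(x,y)$, the ratio in \eqref{eq:mcp} is at least $\e\rho/\sinh\rho$. For $\kappa<0$, this is the inequality $\sinh(\e\rho)\ge\e\rho$. For $\kappa\ge0$, it reads $s_\kappa(\e r)\ge\e s_\kappa(r)$, which holds because $s_\kappa$ vanishes at $0$ and is concave on $[0,D/\sqrt{p-1})$. Thus $m_1(S)\ge\e^pv(x)$, and iterating \eqref{eq:step} yields
\[1\ge m_{n+1}(S)\ge(1-\e)^n\,e^{\beta R_n(x)}\,\e^p\,v(x).\]
Since $(1-1/n)^n\ge1/4$ for $n\ge2$, taking logarithms proves the theorem.\qed

\subsection{Proof of Corollary \ref{cor:paris}}
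Take $x=x_n^*$ in Theorem \ref{thm:main} and use $\ln4<2$. This settles the case $\kappa\ge0$. For $\kappa<0$, the inequalities $\cosh r\le e^r\le e^{r\coth r}$ give
\[1\ge\frac r{\sinh r}=\frac{r\coth r}{\cosh r}\ge\psi(r).\]
Using first $\theta\ge p-1$ and then the convexity of $u\mapsto u^\theta$, we get
\[v(x)\ge\int_M\psi(\rho(x,\cdot))^{p-1}\,\dd m\ge\int_M\psi(\rho(x,\cdot))^{\theta}\,\dd m\ge c_{\kappa,p}(x)^\theta,\]
and both claims follow.\qed

\subsection{Proof of Proposition \ref{pro:ex}}
We first check the assumptions. Geodesics are affine and barycenters are means, so \ref{A1} and \ref{A2} hold. The function $e^{-\beta\ell_t(y)}=y$ is concave, and $x_n^*=n$. For \ref{A3}, take $h_x(y,\e):=x+\e(y-x)$ and note that $\rho=\rho(x,y)=|x-y|/(p-1)$. For $\rho>0$,
\[\frac{\sinh(\e\rho)}{\sinh\rho}=e^{-(1-\e)\rho}\,\frac{1-e^{-2\e\rho}}{1-e^{-2\rho}}\le e^{-(1-\e)\rho}.\]
The integrand in \eqref{eq:mcp} is therefore at most $\e e^{-(1-\e)|x-y|}$. A change of variables gives
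\[m\big(h_x(A,\e)\big)=\int_A\e\,e^{(1-\e)(y-x)}\,m(\dd y),\]
so \eqref{eq:mcp} holds.

Next we bound the regret. The density of $m_t$ is proportional to $w(y):=y^{t-1}e^{-y}$, and on $[1,n]$,
\[\big((y-1)w(y)\big)'=\Big(1+(t-1)\frac{y-1}{y}-(y-1)\Big)w(y)\le(t+1-y)\,w(y).\]
The left side integrates over $[1,n]$ to $(n-1)w(n)\ge0$. Hence the mean $x_t$ of $m_t$ is at most $t+1$, and
\[\beta R_n=\sum_{t=1}^n\ln\frac n{x_t}\ge\ln\frac{n^n}{(n+1)!},\]
which is $n-O(\ln n)$ by Stirling's formula.

Finally, $1\le r\coth r=r+2r/(e^{2r}-1)\le r+1$ gives $\psi(r)\ge e^{-1-r}$. As $\rho\le n/(p-1)$, the bound on $c_{\kappa,p}(x_n^*)$ follows. For $0\le\theta<p-1$, inequality \eqref{eq:paris} would then imply $n\le\theta n/(p-1)+O(\ln n)$, which is false for large $n$. Since $c_{\kappa,p}\le1$, it also fails for $\theta<0$.\qed

\begin{thebibliography}{9}
\bibitem[Blum and Kalai(1999)]{BluKal99}
A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205, 1999.

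\bibitem[Cesa-Bianchi and Lugosi(2006)]{CesLug06}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Cover(1991)]{Cov91}
T.~M. Cover. Universal portfolios. \emph{Mathematical Finance}, 1:1--29, 1991.

\bibitem[Hazan et~al.(2007)]{HAK07}
E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Littlestone and Warmuth(1994)]{LitWar94}
N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108:212--261, 1994.

\bibitem[Ohta(2007)]{Oht07}
S.~Ohta. On the measure contraction property of metric measure spaces. \emph{Commentarii Mathematici Helvetici}, 82:805--828, 2007.

\bibitem[Paris(2020)]{Par20}
Q.~Paris. The exponentially weighted average forecaster in geodesic spaces of non-positive curvature. arXiv:2002.00852, 2020.

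\bibitem[Paris(2021)]{Par21}
Q.~Paris. Online learning with exponential weights in metric spaces. arXiv:2103.14389, version of March 2021.

\bibitem[Vovk(1990)]{Vov90}
V.~Vovk. Aggregating strategies. In \emph{Proceedings of the Third Annual Workshop on Computational Learning Theory}, 1990.
\end{thebibliography}

\end{document}
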